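# Provably Near-Optimal Randomized Response for Multi-Attribute Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $k$ categorical attributes must be released by randomized response at its own privacy level $\epsilon_i$. Yamamoto and Shibuya minimized the privacy level of the whole record by a linear program with $2^k-1$ variables, and gave an $O(k^2)$-time heuristic without an optimality guarantee. We determine the optimum in closed form up to an additive $O(1+\max_i\epsilon_i)$, uniformly in $k$ and the alphabet sizes. A mechanism with this guarantee and exactly the prescribed marginals is constructed in $O(k)$ real-arithmetic operations. A variant also satisfies the ordering constraints of the linear program, with at most $\ln k$ added to the error bound. For rational $e^{\epsilon_i}$, we give a fully polynomial-time approximation scheme for the program and show that its exact value is #P-hard to compute. When the alphabet sizes are bounded and the levels lie in a fixed compact subinterval of $(0,\infty)$, both linear-time constructions are within $O(1)$ of the optimum, whereas the earlier heuristic exceeds it by $\Omega(k)$.

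**Index Terms:** differential privacy, randomized response, optimization, approximation scheme

## I. Introduction

A medical or genomic record may contain thousands of categorical attributes. Randomized response [2] protects each of them, but perturbing them independently gives the whole record the privacy level $\sum_i\epsilon_i$ [3]. Correlating the perturbations can lower this level without changing the distribution of any single released attribute.

Yamamoto and Shibuya [1] formulated the search for the best correlation as a linear program. They solved it explicitly for two attributes and numerically for up to ten. For larger $k$ they proposed a heuristic, and named its lack of a theoretical guarantee as a major limitation.

In this study, we give efficient methods with guarantees for arbitrary alphabet sizes and unequal levels. Let $\epsilon^*$ be the optimal level and $m=\max_i\epsilon_i$. Our contributions are as follows.

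1. We prove that
$$\epsilon^*=D+\ln\bigl(1+\sqrt{2\pi}\,\sigma^3\bigr)+O\bigl(m+\min\{\sigma,\sigma^{-2}\}\bigr),$$
where $D$ and $\sigma^2$ are explicit sums over the attributes. A mechanism attaining this bound is constructed in $O(k)$ real-arithmetic operations. A second variant also satisfies the ordering constraints of [1], with error at most $\ln k+O(1+m)$ (Theorem 1).

2. For rational $e^{\epsilon_i}$, we compute an exactly feasible solution of the program of [1] with level at most $\epsilon^*+\eta$, in time polynomial in the input length and $1/\eta$ (Theorem 2). Computing the optimum exactly is #P-hard (Proposition 1).

3. We show that the heuristic of [1] loses $\Omega(k)$ when the alphabet sizes are bounded and the levels are bounded above and away from zero (Proposition 2).

Section II reviews related studies, and Section III defines the problem. Section IV presents the methods and their proofs. Section V compares them with the existing methods, and Section VI concludes.

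## II. Related Work

### A. Randomized Response for Several Attributes

The closest work is [1], whose problem we adopt. For identical binary coordinates, the mechanisms of Duchi et al. [4] and Bhowmick et al. [5] correlate the noise through a threshold on Hamming distance. Bun et al. [6] approximate $k$ binary randomized responses of a common level, in total variation, by a mechanism with a smaller pure privacy level. Asoodeh [7] studies the local privacy cost of releasing several samples from a distribution. Here the alphabets and levels may all differ, and we compete with the optimum of each instance.

Kairouz et al. [8] and Ravi [9] maximize utility over locally private channels. Their programs list the input alphabet, which has exponential size in our setting.

### B. Techniques Used in This Study

Our linear-time method extends Sampford's design [10], which fixes the size of a sample while preserving its inclusion probabilities. We control a weighted sum instead, using a Markov generator as in Stein's method [11]. The dual in Lemma 1 is a form of the gain–loss duality of Bernardo and Ledoit [12].

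Our approximation scheme combines pruning in the style of approximate knapsack counting [13] with approximate separation in the ellipsoid method [14]. The hardness proof adapts the argument of Gopalan et al. [15] for the Chow parameters polytope. Murtagh and Vadhan [16] proved an analogous pair of hardness and approximation results for composing independent $(\epsilon,\delta)$-private mechanisms.

## III. Preliminaries

### A. Differential Privacy and Randomized Response

Fix integers $a_i\ge2$ and levels $\epsilon_i>0$ for $i=1,\dots,k$. Records lie in $\prod_i\{1,\dots,a_i\}$, a set of size $N=\prod_i a_i$. A mechanism $\mathcal M$ maps the record $x$ to the record $y$ with probability $\mathcal M(y\mid x)$. Its *privacy level* $\epsilon(\mathcal M)$ is the least $\epsilon$ such that $\mathcal M(y\mid x)\le e^\epsilon\mathcal M(y\mid x')$ for all $x,x',y$. Put
$$q_i=\frac1{a_i},\qquad p_i=\frac{e^{\epsilon_i}}{e^{\epsilon_i}+a_i-1},\qquad d_i=p_i-q_i,\qquad v_i=p_i(1-p_i).$$

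**Definition 1.** A mechanism is *feasible* if, for every $x$ and $i$, the output $y_i$ equals $x_i$ with probability $p_i$ and is otherwise uniform on the remaining values. It is *ordered* if $\mathcal M(y\mid x)$ depends only on the set of altered attributes and does not increase as this set grows. We write $\epsilon^*$ for the least level of a feasible mechanism.

As in [1], $\epsilon_i$ describes the $i$-th output viewed alone. The program of [1] minimizes the level over ordered feasible mechanisms, so our benchmark $\epsilon^*$ is at least as demanding. Post-processing and independent perturbation give $m\le\epsilon^*\le\sum_i\epsilon_i$.

### B. Agreement Patterns

Let $z\in\{0,1\}^k$ be the pattern $z_i=\mathbf 1[y_i=x_i]$. Let $\nu$ and $P$ be the product laws on patterns with means $q$ and $p$.

Averaging $\mathcal M(\pi y\mid\pi x)$ over all attribute-wise permutations $\pi$ preserves feasibility and does not raise the level. We may therefore assume $\mathcal M(y\mid x)=f(z)/N$. Such a mechanism draws $z$ from the law $\mu=f\nu$ and replaces each attribute with $z_i=0$ by a uniformly chosen different value. It is feasible exactly when $\mathbb E_\mu z=p$, and ordered exactly when $f$ is nondecreasing. Its level is $\ln(\max f/\min f)$.

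Define
$$D=\sum_i\Bigl(p_i\ln\frac{p_i}{q_i}+(1-p_i)\ln\frac{1-p_i}{1-q_i}\Bigr),\qquad \sigma^2=\sum_i\epsilon_i^2v_i,\qquad L=\sum_i\epsilon_i(z_i-p_i).$$
Then $P/\nu=e^{D+L}$. Since $d_i/v_i=(1-q_i+q_ie^{\epsilon_i})(1-e^{-\epsilon_i})$, we also have
$$\frac{\epsilon_i}{1+m}\le1-e^{-\epsilon_i}\le\frac{d_i}{v_i}\le e^{\epsilon_i}-1\le e^m\epsilon_i.\tag{1}$$

### C. Normal Approximation

Let $X$ be a sum of independent centered variables, each bounded by $u$ in absolute value. Let $G$ be a centered normal variable with the same variance $\sigma_X^2>0$. The Berry–Esseen theorem [17] and its $L^1$ version [18] both hold with constant $1$, which gives
$$\sup_t\bigl|\Pr[X\le t]-\Pr[G\le t]\bigr|\le\frac u{\sigma_X},\qquad \Bigl|\mathbb EX_+-\frac{\sigma_X}{\sqrt{2\pi}}\Bigr|\le u.\tag{2}$$
Here $x_+=\max\{x,0\}$.

## IV. Methods

We first state the main result. We then prove the lower bound, describe the linear-time construction, and give the approximation scheme. All implicit constants in this section are absolute. Put
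$$\Lambda=D+\ln\bigl(1+\sqrt{2\pi}\,\sigma^3\bigr),\qquad \rho=m+\min\{\sigma,\sigma^{-2}\},\qquad K=\min\Bigl\{k,\ 1+\max_i\frac{a_i}{\epsilon_i}\Bigr\}.$$
In Theorem 1, real arithmetic, elementary functions and uniform random draws have unit cost.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k\ge1$, $a_i\ge2$ and $\epsilon_i>0$, Algorithm 1 constructs in $O(k)$ operations two feasible mechanisms $\mathcal M_A$ and $\mathcal M_B$ with the following properties.*

*(a) $\Lambda-C\rho\le\epsilon^*\le\epsilon(\mathcal M_A)\le\Lambda+C\rho$.*

*(b) $\mathcal M_B$ is ordered, and $\epsilon(\mathcal M_B)\le\epsilon^*+\ln K+C(1+m)$.*

*(c) Both can be sampled exactly in $O((1+m)^2k^{3/2})$ expected operations per record.*

The term $m$ in $\rho$ cannot be dropped. For $k=1$ and $a_1\to\infty$, we have $\epsilon^*=m$ while $D,\sigma\to0$.

### A. Dual Problem and Lower Bound

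For $h:\{0,1\}^k\to[0,1]$ and $w\in\mathbb R^k$, define
$$c(h)=\mathbb E_\nu[h(z)(z-p)]\in\mathbb R^k,\qquad \Psi(w)=\mathbb E_\nu\bigl(w\cdot(z-p)\bigr)_+.$$
Let $s^*=1/(e^{\epsilon^*}-1)$ and $\mathcal W=\{w\ge0:w\cdot d=1\}$.

**Lemma 1.** *(i) If $s>0$ and $c(h)\ge sd$ coordinatewise, there is a feasible mechanism of level at most $\ln(1+1/s)$. It is ordered if $h$ is nondecreasing.*

*(ii) $s^*=\min_{w\in\mathcal W}\Psi(w)$.*

*Proof.* (i) Take $f$ proportional to $s+h$. Its mean vector $p'$ satisfies $p'\ge p$, because $\mathbb E_\nu[(s+h)(z-p)]=c(h)-sd\ge0$. For each $i$ in turn, redraw $z_i$ from $\mathrm{Bernoulli}(q_i)$ with probability $1-d_i/(p_i'-q_i)$. This makes the $i$-th mean $p_i$. It replaces $f$ by a convex combination of $f$ and its $\nu$-average over $z_i$. Hence it preserves monotonicity and does not increase $\max f/\min f$.

(ii) For an optimal $f$, put $h=(f-\min f)/(\max f-\min f)$. Then $f$ is proportional to $s^*+h$, so $c(h)=s^*d$. Together with (i), this gives
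$$s^*=\max_h\min_i\frac{c_i(h)}{d_i}=\max_h\min_{w\in\mathcal W}w\cdot c(h).$$
Apply the minimax theorem and note that $\max_hw\cdot c(h)=\Psi(w)$. ∎

**Lemma 2.** *We have $\epsilon^*\ge D$ and*
$$e^{\epsilon^*}-1\ge\frac{\sqrt{2\pi}\,\sigma^3e^D}{(1+m)(1+2m)}.\tag{3}$$
*Consequently, $\epsilon^*\ge\Lambda-O(\rho)$.*

*Proof.* For a feasible $\mu=f\nu$, we have $\min f\le1$ and
$$\ln\max f\ge\mathbb E_\mu\ln f=\mathrm{KL}(\mu\|P)+\mathbb E_\mu[D+L]\ge D.$$

Next, let $J=\sum_i\epsilon_id_i$, which is at least $\sigma^2/(1+m)$ by (1). Lemma 1 with $w_i=\epsilon_i/J$ gives
$$s^*\le\frac{\mathbb E_\nu L_+}{J}=\frac{e^{-D}}J\,\mathbb E_P[L_+e^{-L}].$$
The function $x_+e^{-x}$ has integral $1$ and total variation $2/e$. By (2) and integration by parts,
$$\mathbb E_P[L_+e^{-L}]\le\frac1{\sqrt{2\pi}\,\sigma}+\frac{2m}{e\sigma}\le\frac{1+2m}{\sqrt{2\pi}\,\sigma}.$$
This proves (3). The last claim follows from (3) when $\sigma\ge1$, and from $\epsilon^*\ge D$ when $\sigma<1$. ∎

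### B. Linear-Time Method

Independent perturbation has a large level because its log-likelihood ratio $D+L$ can be far above its mean $D$. We reweight a product law so that this ratio stays near its mean while every marginal is unchanged. We then mix in $\nu$ to bound the density from below.

#### 1) Reweighting That Preserves the Marginals

Let $R$ be a product law with means $r_i\in(0,1)$, and let $w_i>0$. Put
$$Y_i=z_i-r_i,\qquad W=\sum_iw_iY_i,\qquad \Delta_i=w_i(1-2z_i).$$
Flipping $z_i$ changes $W$ by $\Delta_i$. Define the convex $C^1$ function
$$F(x)=\begin{cases}x+e^{-1-x}&(x\ge-1),\\0&(x<-1),\end{cases}$$
and set
$$\phi(z)=F(W)+\sum_i|Y_i|\bigl(F(W+\Delta_i)-F(W)\bigr),\qquad Z=\mathbb E_RF(W).\tag{4}$$

**Lemma 3.** *The measure $\phi R/Z$ is a probability law with mean vector $r$. Moreover,*
$$e^{1+W}\phi=(1+W)_++\sum_i|Y_i|\,b(W,\Delta_i),\tag{5}$$
*where*
$$b(x,\Delta)=\Delta^2\int_0^1(1-u)e^{-u\Delta}\,\mathbf 1[x+u\Delta>-1]\,du.$$
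*With $\sigma_W^2=\mathrm{Var}_RW$ and $\bar w=\max_iw_i$, we have*
$$Z\ge\frac1e,\qquad Z\ge\frac{\sigma_W}{\sqrt{2\pi}}-\bar w,\qquad Z\ge\frac{\sigma_W}{\sqrt{2\pi}\,(1+e\bar w)}.\tag{6}$$

*Proof.* Since $F''(x)=e^{-1-x}\mathbf 1[x>-1]$ almost everywhere, Taylor's formula gives
$$F(x+\Delta)-F(x)=F'(x)\Delta+e^{-1-x}b(x,\Delta).$$
Also, $\sum_i|Y_i|\Delta_i=-W$ and $F(x)-xF'(x)=e^{-1-x}(1+x)_+$. These identities give (5), and hence $\phi\ge0$.

Let $E_i$ be the operator that averages over $z_i$ under $R$, and let $\mathcal A=\sum_i(E_i-I)$. Equation (4) says that $\phi=(I+\mathcal A)F(W)$. The operator $\mathcal A$ is self-adjoint in $L^2(R)$, with $\mathcal A1=0$ and $\mathcal AY_j=-Y_j$. Therefore
$$\mathbb E_R\phi=Z,\qquad \mathbb E_R[\phi Y_j]=\mathbb E_R\bigl[F(W)\,(I+\mathcal A)Y_j\bigr]=0.$$

Jensen's inequality gives $Z\ge F(0)=1/e$. The second bound in (6) follows from $F(x)\ge x_+$ and (2). The third follows from the second and $\bar w\le e\bar wZ$. ∎

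If $F$ is replaced by $x_+$, all $w_i=1$, and $\sum_ir_i$ is an integer, then (4) gives Sampford's design [10].

#### 2) The Mechanisms

**Algorithm 1.** *Input:* $a_i$ and $\epsilon_i$ for $i=1,\dots,k$.

1. Set $\omega=\max\{\sigma^2,\sigma,2m\}$, $\kappa=e^{-m}/\omega$ and $r_i=p_i+\kappa d_i$.
2. Set $\theta_i=\ln\dfrac{r_i(1-q_i)}{q_i(1-r_i)}$, $M=\max_i\theta_i$ and $\tau^2=\sum_i\theta_i^2r_i(1-r_i)$.
3. Set $S=\tau^2+2+2M$, $\delta=(1+M)/S$, $\Gamma=e^{2\delta+2M}$ and $T=\Gamma S$.
4. For $\mathcal M_A$, set $w_i=\theta_i+\dfrac{\theta_i}T+\dfrac{(1-2r_i)\theta_i^2}{2S}$. For $\mathcal M_B$, set $w_i=\theta_i$.
5. Return $(\kappa,r,w)$, which specifies the pattern law
$$\mu=\frac{\kappa\nu+\phi R/Z}{1+\kappa}.$$

The algorithm takes $O(k)$ operations. The constant $Z$ is never computed, and the sampler below does not need it.

We first record the effect of passing from $p$ to $r$. Put $t_i=\kappa d_i/v_i$. By (1), $0<t_i\le\epsilon_i/\omega\le1/2$. We have
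$$r_i=p_i\bigl(1+t_i(1-p_i)\bigr),\qquad 1-r_i=(1-p_i)(1-t_ip_i),\qquad e^{\theta_i-\epsilon_i}=1+\frac{t_i}{1-t_ip_i}.$$
Thus $r_i\in(0,1)$, and
$$\epsilon_i\le\theta_i\le\epsilon_i\Bigl(1+\frac2\omega\Bigr),\qquad M\le m+1,\qquad 1-\frac m\omega\le\frac{\tau^2}{\sigma^2}\le\Bigl(1+\frac m\omega\Bigr)\Bigl(1+\frac2\omega\Bigr)^2.\tag{7}$$
In both variants,
$$\Bigl|\frac{w_i}{\theta_i}-1\Bigr|\le\frac1T+\frac M{2S}\le\delta\le\frac12,\tag{8}$$
so $0<w_i\le2M$. By Lemma 3, $\mu$ has mean $(\kappa q+r)/(1+\kappa)=p$. Both mechanisms are therefore feasible.

Write $R/\nu=e^{D'+L'}$, where $L'=\sum_i\theta_iY_i$ and $D'=\mathrm{KL}(R\|\nu)$. Bounding the divergence of each coordinate of $R$ from $P$ by its $\chi^2$-divergence gives
$$D'=D+\mathbb E_RL+\mathrm{KL}(R\|P)\le D+\sum_i\epsilon_it_iv_i+\sum_it_i^2v_i\le D+\frac{\sigma^2}\omega+\frac{\sigma^2}{\omega^2}.$$
Hence $D'\le D+1+\min\{1,\sigma^{-2}\}$.

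Let $H=\max_ze^{1+L'}\phi$. The function $(1+\kappa)\mu/\nu$ lies between $\kappa$ and $\kappa+e^{D'-1}H/Z$. The level $\epsilon$ of either mechanism thus satisfies
$$e^\epsilon-1\le e^{D+m+\min\{1,\sigma^{-2}\}}\,\frac{\omega H}Z.\tag{9}$$
It remains to bound $H$.

**Lemma 4.** *For $\mathcal M_A$, we have $H\le1+T$.*

*Proof.* Put $Q=\frac\Gamma2\sum_i\theta_i^2|Y_i|$. Since $|Y_i|=2r_i(1-r_i)+(1-2r_i)Y_i$, the choice of $w$ gives
$$TW=(T+1)L'+Q-\Gamma\tau^2.$$
By (8), $b(W,\Delta_i)\le\frac12w_i^2e^{w_i}\le\frac\Gamma2\theta_i^2$.

Consider a point where $\phi>0$. There (5) forces $W>-1-2M$, so $(1+W)_+\le1+2M+W$. Using $T\ge\Gamma\tau^2+2M$, we obtain
$$\begin{aligned}e^{1+W}\phi&\le1+2M+W+Q\\&=1+2M+\Gamma\tau^2+(T+1)(W-L')\\&\le(T+1)(1+W-L')\le(T+1)e^{W-L'}.\end{aligned}$$
Multiplying by $e^{L'-W}$ proves the claim. ∎

**Lemma 5.** *The mechanism $\mathcal M_B$ is ordered, and for it $H\le1+\sum_i(1-r_i)(e^{\theta_i}-1)$.*

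*Proof.* Here $W=L'$, so we must show that (5) is nondecreasing in $z$. Change $z_j$ from $0$ to $1$, which raises $W$ by $w_j$. The terms with $i\ne j$ do not decrease, because $b(x,\Delta)$ is nondecreasing in $x$.

The first term of (5) increases by $\ell=(1+W+w_j)_+-(1+W)_+$. Before the change, the $j$-th term is at most
$$b(W,w_j)=\int_{w_j-\ell}^{w_j}(w_j-y)e^{-y}\,dy\le\ell\int_0^\infty e^{-y}\,dy=\ell.$$
After the change, it is nonnegative. Thus (5) does not decrease.

The maximum is therefore at $z=(1,\dots,1)$. At this point, $W=\sum_i(1-r_i)\theta_i$ and $b(W,-\theta_i)\le e^{\theta_i}-1-\theta_i$. Substituting these into (5) gives the bound. ∎

#### 3) Proof of Theorem 1

*Proof.* (a) The lower bound is Lemma 2. For the upper bound we distinguish two cases.

Suppose $\sigma\ge1$, so that $\rho=m+\sigma^{-2}$. Then $\sigma^2\le\omega\le(1+2m)\sigma^2$ and $m/\omega\le\min\{m,1/2\}$. From (7),
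$$M\le3m,\qquad \tau^2\ge\sigma^2/2,\qquad |\ln(\tau/\sigma)|=O(\rho).$$
It follows that $\delta\le(1+M)/\tau^2\le6\rho$ and $1+T\le\sigma^2e^{O(\rho)}$. By (8), $\sigma_W\ge(1-\delta)\tau\ge e^{-2\delta}\tau$. Hence (6) gives $Z\ge\sigma e^{-O(\rho)}/\sqrt{2\pi}$. For both variants, (9) becomes
$$e^\epsilon-1\le\sqrt{2\pi}\,\sigma H\,e^{D+O(\rho)}.\tag{10}$$
Lemma 4 now yields $\epsilon(\mathcal M_A)\le\Lambda+O(\rho)$.

Suppose $\sigma<1$, so that $\rho=m+\sigma$. Then $\sigma\le\omega\le\sigma+2m$. By (7), $\tau<4$ and $1+T=O(e^{3m})$. Using $Z\ge1/e$ in (9), we obtain for both variants
$$e^\epsilon-1\le(\sigma+2m)H\,e^{D+m+2}.\tag{11}$$
By Lemma 4, $e^{\epsilon(\mathcal M_A)}\le e^{D+4m}(1+O(\rho))$. Again $\epsilon(\mathcal M_A)\le\Lambda+O(\rho)$.

(b) Let $\alpha=\max_ia_i/\epsilon_i$. Since $\theta_ir_i\ge\epsilon_i/a_i\ge1/\alpha$, we have
$$(1-r_i)(e^{\theta_i}-1)\le e^M\theta_i(1-r_i)\le e^M\alpha\,\theta_i^2r_i(1-r_i).$$
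The left side is also at most $e^M$. Lemma 5 and the bounds on $\tau$ above give
$$H\le1+e^M\min\{k,\alpha\tau^2\}\le K\max\{1,\sigma^2\}\,e^{O(1+m)}.$$
By (10) and (11), $\epsilon(\mathcal M_B)\le\Lambda+\ln K+O(1+m)$. Now apply Lemma 2 and $\rho\le1+m$.

(c) It suffices to sample from $\phi R/Z$. Since $F(x)-xF'(x)\le1$ and $F''\le1$, we have
$$\phi\le\bar\phi:=1+\tfrac12\sum_iw_i^2|Y_i|.$$
The law $\bar\phi R/(1+\sigma_W^2)$ is a mixture of $k+1$ product laws. One is $R$, with relative weight $1$. The $i$-th of the others is $R$ with $z_i$ replaced by a fair bit, with relative weight $w_i^2r_i(1-r_i)$.

Draw from this mixture and accept with probability $\phi/\bar\phi$. A trial costs $O(k)$ operations. By (6) and $\sigma_W\le M\sqrt k$, the expected number of trials is $(1+\sigma_W^2)/Z=O((1+m)^2\sqrt k)$. ∎

### C. Approximation Scheme

We next reduce the error to any prescribed amount. In this subsection, the integers $a_i$ and the rationals $e^{\epsilon_i}$ are given in binary, and time is measured in bit operations.

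**Theorem 2.** *For rational $e^{\epsilon_i}$ and rational $\eta\in(0,1]$, a deterministic algorithm constructs an ordered feasible mechanism $\mathcal M$ with*
$$e^{\epsilon(\mathcal M)}-1\le(1+\eta)(e^{\epsilon^*}-1)$$
*in time polynomial in the input length and $1/\eta$. Its pattern can be sampled with $O(k)$ coin flips of rational bias.*

In particular, $\epsilon(\mathcal M)\le\min\{\epsilon^*+\eta,(1+\eta)\epsilon^*\}$. Letting $\eta\to0$ shows that the optimal level of the program of [1] equals $\epsilon^*$ on these inputs.

#### 1) Approximate Separation

**Lemma 6.** *Given rational $w\ge0$ and $\gamma\in(0,1]$, one can construct a nondecreasing Boolean function $h_w$ with $w\cdot c(h_w)\ge\Psi(w)/(1+\gamma)$. The construction, and the exact computation of $\mathbb E_\nu h_w$ and $c(h_w)$, take time polynomial in the input length and $1/\gamma$. If $h_w\ne0$, the law $\nu(\cdot\mid h_w=1)$ can be sampled with $k$ coin flips.*

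*Proof.* Put $\beta=\gamma/(2k)$ and $X_j=\sum_{i\ge j}w_i(z_i-p_i)$. For a Boolean function $h$ of $z_j,\dots,z_k$, define the affine function $\ell_h(x)=\mathbb E_\nu[h\,(x+X_j)]$. If $h\ne0$, its slope lies in $[1/N,1]$.

For $j=k+1,\dots,1$, we construct a family $\mathcal F_j$ of nondecreasing Boolean functions of $z_j,\dots,z_k$. It contains $0$, is a chain in the pointwise order, and satisfies
$$\max_{h\in\mathcal F_j}\ell_h(x)\ge(1+\beta)^{-(k+1-j)}\,\mathbb E_\nu(x+X_j)_+\quad\text{for all real }x.\tag{12}$$
We start with $\mathcal F_{k+1}=\{0,1\}$.

Given $\mathcal F_{j+1}$, let $g_x$ be its largest member that maximizes $\ell_g(x)$. Slopes strictly increase along the chain, so $g_x$ is nondecreasing in $x$. Define the candidates
$$h_x(z_j,\dots,z_k)=g_{x+w_j(z_j-p_j)}(z_{j+1},\dots,z_k).$$
Each candidate is nondecreasing because $w_j\ge0$. The candidates form a chain with at most $2|\mathcal F_{j+1}|$ members, which can be listed from the breakpoints of $\max_g\ell_g$. By induction,
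$$\ell_{h_x}(x)\ge(1+\beta)^{-(k-j)}\,\mathbb E_\nu(x+X_j)_+.$$

Write the line of each nonzero candidate as $\ell_h(x)=(\mathbb E_\nu h)(x+u_h)$. Group these candidates by slope into geometric intervals of ratio $1+\beta$. Let $\mathcal F_j$ consist of $0$ and, from each group, one candidate with the largest $u_h$. Wherever a discarded line is positive, the retained line of its group is at least $1/(1+\beta)$ times as large. This proves (12), and $|\mathcal F_j|=O(\beta^{-1}\ln N)$.

Let $h_w\in\mathcal F_1$ maximize $\ell_h(0)=w\cdot c(h)$. The guarantee follows from $(1+\beta)^k\le1+\gamma$.

Each retained function is stored as two pointers into the next family. Dynamic programming on this layered graph gives the lines, the required expectations, and the successive conditional probabilities for sampling. All probabilities under $\nu$ are multiples of $1/N$, so all these numbers have polynomial length. ∎

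#### 2) Proof of Theorem 2

We use the ellipsoid method in the following standard form [19, Ch. 6]. Given the dimension and a bound on the length of the inequalities, it runs in polynomial time and queries rational points. If every query is answered by an inequality that the point violates, then the returned inequalities have no common solution.

*Proof.* Put $\gamma=\eta/3$. For a rational $s>0$, run the ellipsoid method as follows. Answer a query $w\notin\mathcal W$ by a violated constraint of $\mathcal W$. For a query $w\in\mathcal W$, compute $h_w$. If $w\cdot c(h_w)>s$, return the inequality $w'\cdot c(h_w)\le s$ in the unknown $w'$. Otherwise, stop. Since $h_w$ is Boolean, the length of the returned inequality has a polynomial bound independent of $w$.

There are two possible outcomes.

- The run stops at some $w\in\mathcal W$. Then $s^*\le\Psi(w)\le(1+\gamma)s$.
- The run produces polynomially many functions $h^1,\dots,h^n$ with $\max_lw\cdot c(h^l)>s$ for every $w\in\mathcal W$. By the minimax theorem, some convex combination $h$ of them has $c(h)>sd$. In particular, $s^*>s$.

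Start with $s=1/(e^m-1)\ge s^*$, where the first outcome must occur. Divide $s$ by $1+\gamma$ until the second outcome occurs. This happens at the latest when $s<s^*/(1+\gamma)$. Since $s^*\ge e^{-\sum_i\epsilon_i}$, there are polynomially many runs. For the final $s$, the preceding run shows that
$$s^*\le(1+\gamma)^2s\le(1+\eta)s.$$

Find a convex combination $h$ with $c(h)\ge sd$ by linear programming. A basic solution uses at most $k+1$ of the functions $h^l$. Since $h$ is nondecreasing, Lemma 1(i) gives an ordered feasible mechanism with $e^{\epsilon(\mathcal M)}-1\le1/s\le(1+\eta)/s^*$.

To sample it, draw from the corresponding mixture of $\nu$ and the laws $\nu(\cdot\mid h^l=1)$, and then perform the redraws of Lemma 1(i). By Lemma 6, all the required probabilities are rational and can be computed exactly. ∎

#### 3) Hardness of the Exact Problem

**Proposition 1.** *Deciding whether $e^{\epsilon^*}$ is at most a given rational is #P-hard under Turing reductions, even when every $a_i=2$.*

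*Proof.* Let $U=\sum_in_i\xi_i$, where the $n_i$ are positive integers and the $\xi_i$ are independent uniform signs. Computing $\mathbb EU_+$ is #P-hard, because
$$2\,\mathbb E(U+\xi_{k+1})_+-2\,\mathbb EU_+=\Pr[U=0]$$
counts the solutions of Partition.

Put $\gamma=2^{-k-3}/\sum_in_i$. Let $\mathcal K$ be the set of mean vectors of laws on $\{\pm1\}^k$ whose probabilities are within a factor $1+\gamma$ of each other. This set is convex, is invariant under sign changes, and contains $\gamma/(2+\gamma)$ times each coordinate vector. It therefore contains the ball of radius $\gamma/(3k)$ about $0$.

A nonzero $y$ lies in $\mathcal K$ exactly when all $|y_i|<1$ and the binary instance $e^{\epsilon_i}=(1+|y_i|)/(1-|y_i|)$, on the coordinates with $y_i\ne0$, has $e^{\epsilon^*}\le1+\gamma$. The decision problem thus provides a membership oracle for $\mathcal K$. For a convex body with known inner and outer balls, such an oracle allows a linear function to be maximized to polynomially many bits in polynomial time [19, Sec. 4.3].

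The laws defining $\mathcal K$ have densities $(1+\gamma h)/(1+\gamma\mathbb Eh)$ with $0\le h\le1$. Hence
$$\frac{\mathbb EU_+}{1+\gamma}\le\frac1\gamma\max_{y\in\mathcal K}\sum_in_iy_i\le\mathbb EU_+.$$
The two ends differ by at most $2^{-k-3}$, and $\mathbb EU_+$ is a multiple of $2^{-k}$. Rounding recovers it. ∎

## V. Comparison and Discussion

### A. Privacy Level for the Entire Record

The heuristic of [1] assigns a common minimum probability to all outputs that differ from the input in at least two attributes. It always realizes $\epsilon_1$ exactly. These two properties limit the level it can reach.

**Proposition 2.** *The level $\epsilon$ returned by the heuristic satisfies*
$$\epsilon\ge\ln N-\ln\frac{\sum_ia_i}{d_1}.$$
*Suppose that all $a_i$ are bounded and all $\epsilon_i$ lie in a fixed compact subinterval of $(0,\infty)$. Then, as $k\to\infty$,*
$$\epsilon^*=D+\tfrac32\ln k+O(1).$$
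*Both mechanisms of Algorithm 1 have level $\epsilon^*+O(1)$, while the heuristic has level $\epsilon^*+\Omega(k)$. The constants depend only on the assumed bounds.*

*Proof.* For the heuristic, $f-\min f$ is supported on the patterns with at most one zero. These have $\nu$-measure at most $\sum_ia_i/N$. Since $\max f\le e^\epsilon$,
$$d_1=\mathbb E_\nu[(f-\min f)(z_1-q_1)]\le e^\epsilon\sum_ia_i/N.$$

Under the stated bounds, $\sigma^2=\Theta(k)$ and $K=O(1)$, so Theorem 1 gives the claims about $\epsilon^*$ and Algorithm 1. Finally, $\ln N-D$ is the sum of the entropies of the $k$ output attributes for a fixed input. Each of these entropies, as well as $d_1$, is bounded below by a positive constant. ∎

### B. Numerical Example

Take $a_i=5$, $\epsilon_i=3$ and $k=1000$. Then $D\approx929.60$ and $\omega=\sigma^2\approx1246.4$. For $\mathcal M_B$, Lemma 5 gives $H<3172$, and (6) gives $Z>11$. The following values come from evaluating the proved bounds.

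| Mechanism | Privacy level | Source |
|---|---|---|
| Independent perturbation | $3000$ | $\sum_i\epsilon_i$ |
| Heuristic of [1] | above $1600$ | Proposition 2 |
| $\mathcal M_B$ | below $946$ | (9) |
| Every feasible mechanism | above $937$ | (3) |

The last row shows that the large remaining level is forced by the prescribed marginals. A substantially stronger guarantee for the record requires smaller $\epsilon_i$.

## VI. Conclusion

We determined the optimal privacy level of multi-attribute randomized response up to an additive $O(1+\max_i\epsilon_i)$, and attained this accuracy with a linear-time construction. For rational $e^{\epsilon_i}$, we also approximated the program of Yamamoto and Shibuya to any accuracy in polynomial time, and showed that its exact value is #P-hard to compute.

Two limitations remain. Our sampler for Algorithm 1 takes $O(k^{3/2})$ expected operations per record for bounded levels, whereas the earlier mechanisms can be sampled in $O(k)$. The mechanism of Theorem 2 needs only $O(k)$ coin flips, but its construction relies on the ellipsoid method. It would be useful to find a near-optimal mechanism for which both construction and sampling take linear time.
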